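\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\Fr}{\mathfrak F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\statu}{\alpha_{\texttt r}^{\rm STAT}}
\newcommand{\compu}{\alpha_{\texttt r}^{\rm COMP}}
\newcommand{\statp}{\alpha_{\texttt{r-bal}}^{\rm STAT}}
\newcommand{\compp}{\alpha_{\texttt{r-bal}}^{\rm COMP}}
\allowdisplaybreaks

\title{Sharp Thresholds for Buffered Online Algorithms\\ for Independent Sets in Dense Random Hypergraphs}
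\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhawan, Dinh, K{\i}z{\i}lda\u g, Maitra, and \c Sahin determined how large an independent set an online algorithm can find in a dense random $r$-uniform hypergraph, and how large a balanced independent set it can find in the $r$-partite analogue. Their algorithms must accept or reject each vertex immediately and permanently. We allow the algorithm to keep up to $m$ vertices undecided in a buffer, with unlimited computation and full memory of the past.

For both models, fixed $r\ge2$, edge probability $p$ with $\min\{p,1-p\}=n^{-o(1)}$, and every buffer size $m=n^{\delta+o(1)}$ of larger order than the set sought, we determine the optimal size to first order. Above that size we determine the optimal success probability, including the constant in its exponent. The known online barrier persists for all buffers of size $n^{o(1)}$. It is broken for every $\delta>0$, by an algorithm that chooses its inspection order and uses exhaustive search. The threshold reaches the statistical threshold exactly at $\delta=1$. For $r\ge3$ the non-partite model has a further transition, absent for graphs, at which the optimal strategy changes abruptly; for $r=3$ it occurs at $m=n^{4/7}$. The main tool is a bound on the number of independent sets that holds simultaneously in all $m$-vertex induced subhypergraphs.
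\end{abstract}

\tableofcontents

\section{Introduction}

We consider two random hypergraphs. In $H_r(n,p)$, every $r$-subset of an $n$-element set is an edge with probability $p$, independently. In $H(r,n,p)$, there are $r$ parts of size $n$, and the potential edges are the sets with one vertex in each part. In the first model we seek a large independent set. In the second we seek a large \emph{$\gamma$-balanced} independent set, which divides its vertices among the parts in fixed proportions $\gamma_1,\dots,\gamma_r$.

For $G(n,1/2)$, the greedy algorithm finds an independent set of half the maximum size~\cite{GM}, and Karp~\cite{Karp} asked whether an efficient algorithm can do better. Gamarnik, K{\i}z{\i}lda\u g, and Warnke~\cite{GKW} showed that online algorithms cannot. Dhawan, K{\i}z{\i}lda\u g, and Maitra~\cite{DKM} treated bipartite graphs, and Dhawan, Dinh, K{\i}z{\i}lda\u g, Maitra, and \c Sahin~\cite{DDKMS} treated both hypergraph models. To state their result, put
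\[
b\coloneqq\frac1{1-p},\qquad K\coloneqq(\log_b n)^{1/(r-1)},
\]
and
\begin{align*}
\statu&\coloneqq(r!)^{\frac1{r-1}}K,&\compu&\coloneqq((r-1)!)^{\frac1{r-1}}K,\\
\statp&\coloneqq\Big(\frac1{\prod_i\gamma_i}\Big)^{\frac1{r-1}}K,&\compp&\coloneqq\Big(\frac{\max_i\gamma_i}{\prod_i\gamma_i}\Big)^{\frac1{r-1}}K.
\end{align*}
For constant $p$ and in either model, they prove that the optimum is $(1+o(1))\alpha^{\rm STAT}$ with high probability (whp), that an online algorithm reaches $(1-\epsilon)\alpha^{\rm COMP}$ whp, and that every online algorithm reaches $(1+\epsilon)\alpha^{\rm COMP}$ with probability at most $n^{-\Omega(\epsilon^2K)}$.

This barrier concerns algorithms that never postpone or reverse a decision. It does not cover an algorithm that exchanges vertices, or one that grows several candidate sets and chooses among them at the end. We prove that the barrier holds for such algorithms too. We also determine how many decisions must be left open to reach any given size between $\alpha^{\rm COMP}$ and $\alpha^{\rm STAT}$.

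\subsection{Comparison between Online and Buffered Algorithms}\label{sec:compare}

An \emph{$m$-buffered} algorithm inspects the vertices one at a time, in an order it may choose adaptively, and sees all edges among the inspected vertices. It holds at most $m$ inspected vertices in a buffer. A vertex that is not placed in the buffer, or is later removed, is lost. At the end, the algorithm may output any subset of the buffer. Only eligibility for the output is limited: the algorithm remembers every edge it has seen, including those at lost vertices.

An online algorithm of~\cite{DDKMS} that seeks a set of size $k=O(K)$ can be simulated with a buffer of size $O(K)$, by storing the first $k$ vertices it accepts from each part. At the other extreme, an algorithm whose buffer holds every vertex is an unrestricted offline algorithm. So $m$ interpolates between the computational and the statistical questions of~\cite{DDKMS}.

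\subsection{Summary of Main Results}

Throughout, $r\ge2$, $\delta\in[0,1]$, and $\gamma$ are fixed, $n\to\infty$, and
\begin{equation}\label{eq:standing}
\min\{p,1-p\}=n^{-o(1)},\qquad m=n^{\delta+o(1)},\qquad m/K\to\infty.
\end{equation}
The first condition includes constant $p$, and is equivalent to $K\to\infty$ and $K=n^{o(1)}$. The last ensures that the output fits in the buffer, and is automatic for $\delta>0$.

Let $y_r(\delta)$ be the unique $y\ge1$ such that $y^r-ry=x^r-rx$, where $x=(1-\delta)^{1/(r-1)}$. Define
\begin{equation}\label{eq:rho}
\rho_r(\delta)\coloneqq\max\big\{y_r(\delta),\ (r\delta)^{1/(r-1)}\big\}.
\end{equation}

\begin{theorem}[Informal version of Theorems~\ref{thm:unif}, \ref{thm:part}, and~\ref{thm:explicit}]
Assume~\eqref{eq:standing}. In $H_r(n,p)$, the largest size that $m$-buffered algorithms reach whp is $(\rho_r(\delta)+o(1))\compu$. In $H(r,n,p)$, it is given for every $\gamma$ by a finite-dimensional optimization problem, and equals $(\rho_r(\delta)+o(1))\compp$ when all $\gamma_i$ are equal. In both models the threshold is $\alpha^{\rm COMP}$ if and only if $\delta=0$, and is $\alpha^{\rm STAT}$ if and only if $\delta=1$.
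\end{theorem}

For example, $\rho_2(\delta)=1+\delta$, whereas
\begin{equation}\label{eq:rho3}
\rho_3(\delta)=\begin{cases}\frac12\big(\sqrt{9+3\delta}-\sqrt{1-\delta}\,\big),&\delta\le4/7,\\[2pt]\sqrt{3\delta},&\delta\ge4/7.\end{cases}
\end{equation}
The two terms in~\eqref{eq:rho} correspond to two strategies. The first runs greedy until about $m$ vertices of the hypergraph remain compatible with the current set, stores these, and searches them exhaustively. The second simply stores the first $m$ vertices and searches them. For graphs the first is always optimal. For every $r\ge3$ the second overtakes it at some $\delta_r\in(0,1)$.

\begin{theorem}[Informal version of Theorems~\ref{thm:unif} and~\ref{thm:part}]
Assume~\eqref{eq:standing}. In either model, if the target size exceeds the threshold by a fixed factor, then the best success probability of an $m$-buffered algorithm is $n^{-(I+o(1))K}$, for a constant $I>0$ that we identify.
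\end{theorem}

This also sharpens~\cite{DDKMS} within its own class of algorithms. For instance, the best probability with which an online algorithm finds an independent set of size $(1+\epsilon)\compu$ in $H_r(n,p)$ is
\[
\exp\left(-\Big(\frac{(1+\epsilon)^r-1}{r}-\epsilon+o(1)\Big)\compu\log n\right).
\]

\begin{remark}
Our impossibility results allow every adaptive inspection order. Our algorithms choose which part to inspect next, as the model of~\cite{DDKMS} permits. For $\delta>0$ they run in time $n^{O(K)}$, so they do not bear on Karp's question about polynomial time.
\end{remark}

\subsection{Proof Overview}

The algorithm builds a \emph{core} greedily, fills the buffer with vertices that are individually compatible with the core, and then searches the buffer. A second moment calculation gives its performance for each size of core.

For impossibility, consider the round in which the inspected portion of the eventual output first crosses the threshold. That portion lies in the buffer, and all edges meeting the remaining portion are still unexposed. Hence a first moment bound controls the probability that any particular independent set in the buffer can be completed. With irrevocable decisions there is only one set to complete, and the proof ends here. This direct argument was used for induced matchings by Dhawan, K{\i}z{\i}lda\u g, Maitra, Mao, and Wee~\cite{DKMMW}.

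With a buffer there may be $n^{\Theta(K)}$ sets to complete, and the algorithm can select the buffer to make their number as large as possible. Our main technical result, Theorem~\ref{thm:count}, bounds this number for all buffers at once. Its proof has two steps.
\begin{enumerate}
\item From any family of independent sets we extract a large subfamily consisting of a common core and one vertex from each of several disjoint \emph{pools}. A random member of the subfamily is unlikely to contain prescribed pool vertices, and unlikely to meet any small fraction of a pool.
\item We add the pools in increasing order of size. For almost every new vertex, the number of tuples it extends is at most roughly the expected number, once we disregard tuples that meet a small exceptional set in many places. Ordering the pools by size makes a union bound over all earlier pools affordable. The first step ensures that the disregarded tuples do not matter.
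\end{enumerate}
The first step is a variant of passing to a spread link, as in~\cite{ALWZ,KZ}. The second uses ideas from the high-moment and deletion methods for upper tails~\cite{JOR,JR}.

\subsection{Summary and Open Problems}

Under~\eqref{eq:standing}, our results determine the threshold and the success exponent in both models. Two questions remain.

\paragraph{Sparse Hypergraphs}
Our counting argument loses a power of $K$ per vertex, which is harmless only when $K=n^{o(1)}$. Does $\rho_r$ also describe sparse hypergraphs, after a suitable normalization of $m$?

\paragraph{Prescribed Arrival Orders}
What is the threshold in $H(r,n,p)$ for $0<\delta<1$ if an adversary decides which part is inspected next?

\section{Main Results}

We treat the two models together. The vertex set is $V=V_1\sqcup\dots\sqcup V_d$ with $|V_i|=n$, where $d=1$ for $H_r(n,p)$ and $d=r$ for $H(r,n,p)$. A set is \emph{independent} if it contains no edge. The \emph{type} of $S\subseteq V$ is $(|S\cap V_i|)_{i\le d}$. Given positive rationals $\gamma_1,\dots,\gamma_r$ with sum one, $S$ is \emph{$\gamma$-balanced} if its type is a permutation of $|S|\gamma$. Inequalities and floors of vectors are taken coordinatewise. We write $|a|=\sum_ia_i$, and $\one$ for the all-ones vector.

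\begin{definition}[Buffered online algorithms]\label{def:buffer}
An $m$-buffered algorithm has a random seed independent of the hypergraph $H$, and starts with $S_0=B_0=\emptyset$. In round $t=1,\dots,|V|$, it does the following.
\begin{enumerate}
\item It selects $v_t\in V\setminus S_{t-1}$, sets $S_t=S_{t-1}\cup\{v_t\}$, and learns $H[S_t]$.
\item It selects $B_t\subseteq B_{t-1}\cup\{v_t\}$ with $|B_t|\le m$.
\end{enumerate}
Each selection is an arbitrary function of the seed and of everything learned so far. The output is a subset of $B_{|V|}$.
\end{definition}

Let $\Succ_m(k)$ be the supremum, over $m$-buffered algorithms, of the probability that the output is an independent set of size at least $k$. In $H(r,n,p)$ we also require the output to be $\gamma$-balanced.

\subsection{Independent Sets in $H_r(n,p)$}

\begin{theorem}\label{thm:unif}
Assume~\eqref{eq:standing} and fix $y>0$. In $H_r(n,p)$ the following hold.
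\begin{enumerate}[label=(H\arabic*)]
\item If $y<\rho_r(\delta)$, then $\Succ_m(y\,\compu)\to1$.
\item If $y>\rho_r(\delta)$, then
\[
\Succ_m(y\,\compu)=\exp\left(-(1+o(1))\,\compu\log n\int_{\rho_r(\delta)}^y(s^{r-1}-1)\,ds\right).
\]
\end{enumerate}
\end{theorem}

The next result says which term in~\eqref{eq:rho} is the larger.

\begin{proposition}\label{prop:cross}
We have $\rho_2(\delta)=y_2(\delta)=1+\delta$. For each $r\ge3$ there is $\delta_r\in(0,1)$ such that $(r\delta)^{1/(r-1)}>y_r(\delta)$ if and only if $\delta_r<\delta<1$. Moreover, $\delta_3=4/7$.
\end{proposition}

See Section~\ref{sec:unif} for the proofs.

\subsection{Balanced Independent Sets in $H(r,n,p)$}

The following definitions apply to both models. For $a\in\R_{\ge0}^d$, let
\[
F(a)\coloneqq\begin{cases}a^r/r!&\text{in }H_r(n,p),\\ a_1\cdots a_r&\text{in }H(r,n,p),\end{cases}
\qquad F_i\coloneqq\frac{\partial F}{\partial a_i},\qquad\Psi(a)\coloneqq F(a)-|a|.
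\]
For $0\le x\le a$, let
\begin{equation}\label{eq:Phi}
\Phi_\delta(x,a)\coloneqq\sum_i(a_i-x_i)\min\{1,\delta+F_i(x)\}-F(a)+F(x),
\qquad\phi_\delta(a)\coloneqq\max_{0\le x\le a}\Phi_\delta(x,a).
\end{equation}
Informally, $n^{K\Phi_\delta(x,a)}$ is the expected number of independent sets of type $Ka$ that extend a core of type $Kx$, within a buffer filled with vertices compatible with that core. Taking $x=a$ shows that $\phi_\delta\ge0$. Define
\[
\U_\delta\coloneqq\big\{a\in\R_{\ge0}^d:\ \min_iF_i(a)<1\ \text{ or }\ \phi_\delta(a)>0\big\},
\]
and, for $a$ outside the closure $\overline\U_\delta$,
\[
I_\delta(a)\coloneqq\min\big\{\Psi(a)-\Psi(c):\ c\in\overline\U_\delta\setminus\U_\delta,\ c\le a\big\}.
\]

\begin{theorem}\label{thm:part}
Assume~\eqref{eq:standing} and fix $y>0$. In $H(r,n,p)$, put $\beta_\gamma(\delta)\coloneqq\sup\{s:s\gamma\in\U_\delta\}$.
\begin{enumerate}[label=(M\arabic*)]
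\item If $y<\beta_\gamma(\delta)$, then $\Succ_m(yK)\to1$.
\item If $y>\beta_\gamma(\delta)$, then $I_\delta(y\gamma)>0$ and $\Succ_m(yK)=n^{-(I_\delta(y\gamma)+o(1))K}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:explicit}
The threshold $\beta_\gamma(\delta)K$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $r=2$, then $\beta_\gamma(\delta)$ is the larger root $s$ of $(\gamma_1s-1)(\gamma_2s-1)=\delta^2$.
\item If $\gamma=\one/r$, then $\beta_\gamma(\delta)K=\rho_r(\delta)\,\compp$.
\item For every $r$ and $\gamma$, it equals $\compp$ at $\delta=0$, equals $\statp$ at $\delta=1$, and lies strictly between them for $0<\delta<1$.
\end{enumerate}
\end{theorem}

See Section~\ref{sec:part} for the proofs.

\begin{remark}
For $\delta=0$, the algorithms in our proofs accept or reject each vertex on inspection. Together with the simulation in Section~\ref{sec:compare}, this shows that the case $\delta=0$ of Theorems~\ref{thm:unif} and~\ref{thm:part} also holds with the supremum restricted to the online algorithms of~\cite{DDKMS}.
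\end{remark}

\section{Further Background}

\subsection{Online Algorithms on Random Graphs and Hypergraphs}

The impossibility results of~\cite{GKW,DKM,DDKMS} run the algorithm on correlated instances and apply a version of the overlap gap property. The same approach gives a sharp threshold for common induced subgraphs~\cite{GRS}. The direct argument of~\cite{DKMMW} avoids correlated instances. In that paper an inspected vertex may wait for a partner, but accepted edges are permanent. Both~\cite{GKW} and~\cite{DKMMW} also cover sparse graphs, which we do not.

The papers~\cite{GKW,DKM} consider a different relaxation, in which the algorithm may query some edges at uninspected vertices but must still decide irrevocably. Late acceptance and rejection~\cite{BFKL}, and the maintenance of several solutions~\cite{HIMT}, have been studied for worst-case inputs.

\subsection{Query Complexity}

Following a greedy phase by exhaustive search is a known idea for graphs; see~\cite{KS,FGNRT,GKW}. Feige, Gamarnik, Neeman, R\'acz, and Tetali~\cite{FGNRT} use it to find large cliques with few edge queries. Roy Choudhury and Rao~\cite{RR} recently determined the optimal clique size and success exponent in that model.

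Although the model is different, the argument of~\cite{RR} is the closest to ours. It also combines a uniform count of partial solutions with a first moment bound for their completions, and its Lemma~3.1 bounds, in particular, the number of cliques in every vertex set of a given size. For $G(n,p)$, a count of that kind, or one obtained by the method of Kleitman and Winston~\cite{KW}, would suffice to locate the threshold $1+\delta$. Our main contribution is therefore the case $r\ge3$ and the multipartite model, for which we give a count that keeps track of the core.

\section{The Threshold for a Prescribed Type}\label{sec:general}

For a type $A$, let $\Succ_m(A)$ be the supremum of the probability that the final buffer contains an independent set of type $A$. We drop the subscript $\delta$ when no confusion can arise. In this section we prove the following result, from which the theorems above will be derived.

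\begin{theorem}\label{thm:type}
Assume~\eqref{eq:standing}. In either model, let $A=A(n)$ be types with $A/K\to a$. If $a\in\U$, then $\Succ_m(A)\to1$. If $a\notin\overline\U$, then $I(a)>0$ and $\Succ_m(A)=n^{-(I(a)+o(1))K}$.
\end{theorem}

\subsection{Preliminaries}

A set of type $X$ contains $\nu(X)$ potential edges, where $\nu(X)=\binom Xr$ or $\prod_iX_i$, according to the model. Adding a vertex of $V_i$ creates $D_i(X)$ more, where $D_i(X)=\binom X{r-1}$ or $\prod_{j\ne i}X_j$. Since $b^{K^{r-1}}=n$, uniformly for $|X|=O(K)$ we have
\begin{equation}\label{eq:est}
b^{D_i(X)}=n^{F_i(X/K)+O(1/K)},\qquad b^{\nu(X)}=n^{KF(X/K)+O(1)}.
\end{equation}
A set $C$ \emph{accepts} a vertex $v\notin C$ if no edge consists of $v$ and $r-1$ vertices of $C$. For $C$ of type $X$ and $v\in V_i$, this has probability $b^{-D_i(X)}$.

Put
\[
\pi_i(x)\coloneqq\min\{\delta,1-F_i(x)\},\qquad Q(x,h)\coloneqq F(x+h)-F(x)-\sum_ih_iF_i(x).
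\]
The polynomial $Q$ is homogeneous of degree $r$ and has nonnegative coefficients, and
\begin{equation}\label{eq:PhiQ}
\Phi(x,x+h)=\sum_ih_i\pi_i(x)-Q(x,h).
\end{equation}
In particular, $\phi_0\equiv0$.

\begin{lemma}\label{lem:geom}
\begin{enumerate}[label=(\roman*)]
\item The set $\U$ is open in $\R^d_{\ge0}$. If $0\le a'\le a\in\U$, then $a'\in\U$. If $c\in\overline\U$ and $0\le\theta<1$, then $\theta c\in\U$.
\item If $a\notin\overline\U$, then $I(a)$ is well defined and positive.
\item If $x$ maximizes $\Phi(\cdot,a)$, then $\Phi(x,z)\ge0$ whenever $x\le z\le a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $x=ua$, the coordinatewise product, with $u\in[0,1]^d$. Then $\phi(a)=\max_u\Phi(ua,a)$ is continuous, so $\U$ is open. Let $a'\le a\in\U$. If $\min_iF_i(a)<1$, or if $a'$ has a zero coordinate, then $\min_iF_i(a')<1$. Otherwise we use that $F$ is a monomial, which gives
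\[
\frac{\Phi(ua,a)}{F(a)}=\sum_i(1-u_i)\min\left\{\frac{a_i}{F(a)},\ \frac{\delta a_i}{F(a)}+\frac{F_i(u)}{F(\one)}\right\}-1+\frac{F(u)}{F(\one)}.
\]
The right side is non-increasing in each coordinate of $a$, so $\phi(a)>0$ implies $\phi(a')>0$. The last assertion follows because all points sufficiently close to $c$ dominate $\theta c$.

(ii) The minimum is over a compact set, which meets the segment from $0\in\U$ to $a$. Let $c$ be a minimizer and $h=a-c\ne0$. As $c\notin\U$, we have $F_i(c)\ge1$ for all $i$, so all coordinates of $c$ are positive. Now
\[
\Psi(a)-\Psi(c)=\sum_ih_i(F_i(c)-1)+Q(c,h)\ge0.
\]
Equality requires $Q(c,h)=0$, which forces the partite model and $h$ supported on one coordinate $i$. It then also requires $F_i(c)=1$. But in that case $F_i(a)=1$, so $\theta a\in\U$ for all $\theta<1$, contrary to $a\notin\overline\U$.

(iii) Each $F_i$ is non-decreasing, so~\eqref{eq:Phi} gives $\Phi(z,a)\ge\Phi(x,a)-\Phi(x,z)$. Also $\Phi(z,a)\le\Phi(x,a)$.
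\end{proof}

\subsection{Counting Independent Sets in Every Buffer}

\begin{theorem}\label{thm:count}
Assume~\eqref{eq:standing}, and fix $\Lambda\ge1$ and $\epsilon\in(0,1)$. In either model, for large $n$, the following holds with probability at least $1-n^{-K^2}$. For every $B\subseteq V$ with $|B|\le m$ and every type $A$ with $|A|\le\Lambda K$, the set $B$ contains at most $n^{(\phi(A/K)+\epsilon)K}$ independent sets of type $A$.
\end{theorem}

We use the parameters
\begin{gather*}
N=|V|,\qquad\kappa=\lceil\Lambda K\rceil,\qquad\eta=\frac{\epsilon}{3\Lambda},\qquad\ell=\lceil4/\eta\rceil,\qquad\zeta=(4\kappa)^{-1/\eta},\\
M=\big\lceil(2\kappa/\zeta+K^2+3)\log_2(N+1)\big\rceil.
\end{gather*}
Note that $\eta$ and $\ell$ are constants, and that $M\kappa=n^{o(1)}$.

\subsubsection{Frames and Regular Vertices}

A \emph{frame} is a sequence $\Fr=(C;P_1,\dots,P_j)$ of disjoint vertex sets, with $j\ge0$ and $|C|+j\le\kappa$, in which each pool $P_s$ is nonempty and lies within one part. Its \emph{width} is $\max\{1,|P_1|,\dots,|P_j|\}$, and $V(\Fr)$ denotes the union of its sets. We identify a tuple with its set of entries.

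We define recursively a family $\T(\Fr)\subseteq P_1\times\dots\times P_j$ that is determined by $H[V(\Fr)]$. For $j=0$ it consists of the empty tuple. Suppose that $\T(\Fr)$ has been defined. Let $X$ be the type of $C$, and let $Y$ be the common type of the sets $C\cup T$ with $T\in P_1\times\dots\times P_j$. Put
\begin{equation}\label{eq:q}
q_i(\Fr)\coloneqq b^{-D_i(Y)+D_i(X+\ell\one)}.
\end{equation}
A vertex $v\in V_i\setminus V(\Fr)$ is \emph{regular} for $\Fr$ if there is $W\subseteq V$ with $|W|\le M\kappa$ such that
\begin{equation}\label{eq:regular}
\#\{T\in\T(\Fr):\ C\cup T\text{ accepts }v,\ |T\cap W|\le\ell\}\le2q_i(\Fr)\,|\T(\Fr)|.
\end{equation}
In that case, let $W(\Fr,v)$ be the first such set in a fixed ordering. Otherwise $v$ is \emph{irregular}.

If the frame $\Fr'$ is obtained by appending a pool $P_{j+1}\subseteq V_i$, let $\T(\Fr')$ consist of all $(T,v)$ such that $v\in P_{j+1}$ is regular for $\Fr$ and $T$ is counted in~\eqref{eq:regular} with $W=W(\Fr,v)$. This family is determined by $H[V(\Fr')]$, and
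\begin{equation}\label{eq:growth}
|\T(\Fr')|\le2q_i(\Fr)\,|P_{j+1}|\,|\T(\Fr)|.
\end{equation}

\begin{lemma}\label{lem:typical}
With probability at least $1-n^{-K^2}$, both of the following hold.
\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} For every $s$, every frame of width $s$ has at most $\zeta s$ irregular vertices.
\item\label{E2} For every $i$, every set $C$ of type $X$ with $|X|\le\kappa$ accepts at most $\max\{M,6nb^{-D_i(X)}\}$ vertices of $V_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a frame $\Fr$ and condition on $H[V(\Fr)]$. This fixes $\T=\T(\Fr)$. Whether $v$ is regular now depends only on the potential edges formed by $v$ and $r-1$ vertices of $V(\Fr)$. These events are therefore independent for distinct $v\notin V(\Fr)$.

We claim that each $v\in V_i\setminus V(\Fr)$ is irregular with probability at most $2^{-M}$. We may assume $\T\ne\emptyset$, since otherwise $v$ is regular. Write $q=q_i(\Fr)$. Call $(T_1,\dots,T_M)\in\T^M$ a \emph{witness} if each $C\cup T_s$ accepts $v$ and each $T_s$ has at most $\ell$ vertices in $T_1\cup\dots\cup T_{s-1}$.

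If $v$ is irregular, then~\eqref{eq:regular} fails whenever $W$ is a union of fewer than $M$ tuples. Choosing the tuples one at a time, we find more than $(2q|\T|)^M$ witnesses.

On the other hand, fix a sequence satisfying the intersection condition. Acceptance by $C\cup T_s$ requires $D_i(Y)$ potential edges to be absent. Any of them that was already required by an earlier tuple lies within
\[
\{v\}\cup C\cup\big(T_s\cap(T_1\cup\dots\cup T_{s-1})\big),
\]
so there are at most $D_i(X+\ell\one)$ such edges. Hence the sequence is a witness with probability at most $q^M$. The expected number of witnesses is at most $(q|\T|)^M$, and Markov's inequality proves the claim.

There are at most $(N+1)^{\kappa+\kappa s}\le(N+1)^{2\kappa s}$ frames of width $s$. Put $u_s=\lfloor\zeta s\rfloor+1$, so that $s\le u_s/\zeta$. A given frame has at least $u_s$ irregular vertices with probability at most $(N2^{-M})^{u_s}$. Thus~\ref{E1} fails with probability at most
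\[
\sum_{s=1}^n\big((N+1)^{2\kappa/\zeta+1}2^{-M}\big)^{u_s}\le n(N+1)^{-K^2-2}\le n^{-K^2-1}.
\]

For~\ref{E2}, the number of accepted vertices is binomial with mean at most $nb^{-D_i(X)}$. By the Chernoff bound, a binomial variable is at least $u$ with probability at most $2^{-u}$ whenever $u$ is at least six times its mean. So~\ref{E2} fails with probability at most $d(N+1)^\kappa2^{-M}\le n^{-K^2-1}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:count}}

Fix a hypergraph satisfying~\ref{E1} and~\ref{E2}. Fix $B$ and $A$ as in the theorem, put $k=|A|$, and let $\mathcal I$ be the family of independent sets of type $A$ in $B$. We may assume that $k\ge1$ and $\mathcal I\ne\emptyset$. All estimates below are uniform in these choices.

\paragraph{Step 1: extracting a core and pools.}
For each $i$ with $A_i>0$, assign the vertices of $B\cap V_i$ independently and uniformly to $A_i$ classes. A member of $\mathcal I$ has one vertex in each class with probability $\prod_iA_i!/A_i^{A_i}\ge e^{-k}$. We can therefore fix disjoint classes $U_1,\dots,U_k$ for which the family $\mathcal J\subseteq U_1\times\dots\times U_k$ of independent tuples satisfies $|\mathcal J|\ge e^{-k}|\mathcal I|$.

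For a nonempty set $P$, put $\wt(P)=1$ if $|P|=1$, and $\wt(P)=(n|P|)^\eta$ otherwise. Choose nonempty sets $P_j\subseteq U_j$ to maximize
\begin{equation}\label{eq:potential}
\frac{|\mathcal J\cap(P_1\times\dots\times P_k)|}{\wt(P_1)\cdots\wt(P_k)},
\end{equation}
and let $\mathcal J^*$ be the family in the numerator. Comparing with the choice $P_j=U_j$, and using $1\le\wt\le n^{2\eta}$, we get
\begin{equation}\label{eq:loss}
|\mathcal I|\le e^kn^{2\eta k}|\mathcal J^*|.
\end{equation}

Let $C$ be the union of those $P_j$ that are singletons, and let $X$ be its type. Relabel the others as $P_1,\dots,P_z$ with $|P_1|\le\dots\le|P_z|$, where $P_j\subseteq V_{i(j)}$. Let $Z=(Z_1,\dots,Z_z)$ be the corresponding coordinates of a uniformly random member of $\mathcal J^*$. Shrinking the sets $P_j$ cannot increase~\eqref{eq:potential}. Shrinking one pool to a subset, or several pools to singletons, gives respectively
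\begin{align}
\P[Z_j\in S]&\le(|S|/|P_j|)^\eta&&\text{for all }S\subseteq P_j,\label{eq:marginal}\\
\P[S\subseteq Z]&\le n^{-\eta|S|}&&\text{for all }S\subseteq V.\label{eq:spread}
\end{align}
For~\eqref{eq:spread} we also used that the pools are disjoint, so each vertex can occur in only one coordinate.

By~\eqref{eq:spread}, $|P_j|\ge n^\eta>M$. Every vertex of $P_j$ occurs in a member of $\mathcal J^*$, since otherwise deleting it would increase~\eqref{eq:potential}. Hence $C$ accepts every vertex of $P_j$, and~\ref{E2} gives
\begin{equation}\label{eq:poolsize}
|P_j|\le\min\{m,\ 6nb^{-D_{i(j)}(X)}\}.
\end{equation}

\paragraph{Step 2: most tuples lie in $\T$.}
Let $\Fr_j=(C;P_1,\dots,P_j)$. The width of $\Fr_{j-1}$ is at most $|P_j|$. By~\ref{E1} and~\eqref{eq:marginal},
\[
\P[Z_j\text{ is irregular for }\Fr_{j-1}]\le\zeta^\eta=\frac1{4\kappa}.
\]
For any fixed $W$ with $|W|\le M\kappa$, inequality~\eqref{eq:spread} gives
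\[
\P[|Z\cap W|>\ell]\le(M\kappa)^\ell n^{-\eta\ell}\le n^{-3}.
\]
We apply this to the sets $W(\Fr_{j-1},v)$, for $j\le z$ and regular $v\in P_j$. There are at most $N$ of them. With probability at least $3/4-Nn^{-3}\ge1/2$, every $Z_j$ is regular for $\Fr_{j-1}$ and $Z$ meets each of these sets in at most $\ell$ vertices.

Since $C\cup Z$ is independent, on this event induction on $j$ shows that $(Z_1,\dots,Z_j)\in\T(\Fr_j)$ for all $j\le z$. By~\eqref{eq:growth},
\begin{equation}\label{eq:Jstar}
|\mathcal J^*|\le2|\T(\Fr_z)|\le2^{z+1}\prod_{j=1}^z|P_j|\,q_{i(j)}(\Fr_{j-1}).
\end{equation}

\paragraph{Step 3: evaluating the product.}
Put $x=X/K$. As $j$ runs from $1$ to $z$, the terms $D_i(Y)$ in~\eqref{eq:q} sum to $\nu(A)-\nu(X)$. By~\eqref{eq:est} and~\eqref{eq:poolsize},
\[
|P_j|\,b^{D_{i(j)}(X+\ell\one)}\le n^{\min\{1,\ \delta+F_{i(j)}(x)\}+o(1)}.
\]
Exactly $A_i-X_i$ pools lie in $V_i$. So~\eqref{eq:Jstar} and~\eqref{eq:est} give $|\mathcal J^*|\le n^{(\Phi(x,A/K)+o(1))K}$. Finally $2\eta k\le2\epsilon K/3$, and~\eqref{eq:loss} yields $|\mathcal I|\le n^{(\phi(A/K)+\epsilon)K}$ for large $n$.\qed

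\subsection{Achievability Result}

Fix a constant $\Lambda$ such that all target types in this subsection have size at most $\Lambda K$, and put $R=\lfloor n/(4\Lambda K)\rfloor=n^{1-o(1)}$. Given an independent set $C$ of type $X$, a \emph{greedy step in direction $i$} inspects $R$ new vertices of $V_i$ and adds to $C$ the first one that $C$ accepts. Conditionally on the past, it fails with probability
\begin{equation}\label{eq:step}
\big(1-b^{-D_i(X)}\big)^R.
\end{equation}

\begin{proposition}\label{prop:reach}
If $A/K\to a\in\U$, then there is an $m$-buffered algorithm that whp holds an independent set of type $A$ after inspecting at most $n/2$ vertices of each part.
\end{proposition}

\begin{proof}
Since $\U$ is open, it suffices to reach a type at least $Ka-2\cdot\one$ for every $a\in\U$. We can then apply this to a slightly larger point.

\textbf{Case 1: $F_i(a)<1$ for some $i$.} Build a set of type $\lfloor Ka\rfloor$ by greedy steps, performing those in direction $i$ last. Steps in other directions cannot fail, as the set has no vertex in $V_i$ yet. By~\eqref{eq:est} and~\eqref{eq:step}, each step in direction $i$ fails with probability at most $\exp(-n^{1-F_i(a)-o(1)})$. So whp all steps succeed, using at most $n/4$ vertices. The same argument builds any smaller type directly, so no decision needs to be reversed.

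\textbf{Case 2: $\phi(a)>0$.} Here $\delta>0$. Choose $\theta\in(0,1)$ with $\phi(a/\theta)>0$, and let $\bar x$ maximize $\Phi(\cdot,a/\theta)$. Put $x=\theta\bar x$ and $h=a-x\ne0$. Call $i$ \emph{active} if $h_i>0$. By Lemma~\ref{lem:geom}(iii) and~\eqref{eq:PhiQ},
\[
0\le Q(\bar x,g/\theta)\le\theta^{-1}\sum_ig_i\pi_i(\bar x)\qquad\text{for }0\le g\le h.
\]
Taking $g$ supported on an active coordinate $i$ shows that $F_i(\bar x)\le1$. Therefore $F_i(x)<1$ and $\pi_i(x)>0$ for all active $i$. By the homogeneity of $Q$, and since $\pi_i(\bar x)\le\pi_i(x)$,
\begin{equation}\label{eq:slack}
Q(x,g)\le\theta\sum_ig_i\pi_i(x)\qquad\text{for }0\le g\le h.
\end{equation}

The algorithm has three stages.
\begin{enumerate}
\item Build an independent core $C$ of type $X=\lfloor Kx\rfloor$, as in Case~1.
\item For each active $i$, inspect $\lfloor n/4\rfloor$ new vertices of $V_i$. Store the first $N_i\coloneqq\lceil n^{\sqrt\theta\,\pi_i(x)}\rceil$ of them that $C$ accepts.
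\item Search the stored vertices for a set $Z$ of type $G=\lfloor Kh\rfloor$ such that $C\cup Z$ is independent.
\end{enumerate}
It stores $O(K+n^{\sqrt\theta\delta})\le m$ vertices. Stage~1 succeeds whp because $F_i(x)<1$ for an active $i$. Stage~2 succeeds whp because the number of accepted vertices is binomial, with mean $n^{1-F_i(x)-o(1)}\gg N_i$.

Condition on the outcomes of the acceptance tests in these two stages. They involve only potential edges with $r-1$ vertices in $C$. So the potential edges containing at least two vertices stored in Stage~2 are still independent, each present with probability $p$.

A set of such vertices of type $g\le G$ spans, together with $C$, at most $K^rQ(x,g/K)$ of these potential edges. In the partite model the number is exactly $Q(X,g)$, and in the other model it is $\sum_{j\ge2}\binom gj\binom X{r-j}\le Q(X,g)$. By~\eqref{eq:slack},
\[
b^{K^rQ(x,g/K)}\le\prod_in^{\theta g_i\pi_i(x)}.
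\]

Let $L$ count the sets $Z$ that succeed in Stage~3. For a fixed candidate $Z$, the fraction of candidates $Z'$ for which $Z\cap Z'$ has type $g$ is at most $\prod_{i\text{ active}}(G_i^2/N_i)^{g_i}$. Consequently,
\[
\frac{\E[L^2]}{\E[L]^2}\le\prod_{i\text{ active}}\ \sum_{j\ge0}\Big(G_i^2\,n^{-(\sqrt\theta-\theta)\pi_i(x)}\Big)^j=1+o(1),
\]
since $G_i=n^{o(1)}$. Thus $L>0$ whp.
\end{proof}

\begin{proposition}\label{prop:lower}
If $A/K\to a\notin\overline\U$, then $\Succ_m(A)\ge n^{-(I(a)+o(1))K}$.
\end{proposition}

\begin{proof}
Let $c$ attain the minimum defining $I(a)$, and fix $\theta\in(0,1)$. By Lemma~\ref{lem:geom}(i) and Proposition~\ref{prop:reach}, whp we obtain an independent set of type $\lfloor\theta Kc\rfloor$, which is at most $A$ for large $n$. Discard all other vertices, and try to reach type $A$ by greedy steps in any fixed order of directions. This uses at most $n/4$ further vertices.

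By~\eqref{eq:step}, a step from type $X$ in direction $i$ succeeds with conditional probability at least
\[
\tfrac12\min\{1,Rb^{-D_i(X)}\}=n^{-\max\{0,\,F_i(X/K)-1\}-o(1)}.
\]
As $c\notin\U$, we have $F_i(X/K)\ge\theta^{r-1}-o(1)$ throughout. The maximum is thus at most $(F_i(X/K)-1)+(1-\theta^{r-1})+o(1)$. The terms $F_i(X/K)-1$ sum over the steps to $(\Psi(a)-\Psi(\theta c)+o(1))K$. Hence
\[
\limsup_{n\to\infty}\frac{-\log_n\Succ_m(A)}K\le\Psi(a)-\Psi(\theta c)+(1-\theta^{r-1})|a|.
\]
Now let $\theta\to1$.
\end{proof}

\subsection{Impossibility for Buffered Algorithms}

\begin{proposition}\label{prop:upper}
If $A/K\to a\notin\overline\U$, then $\Succ_m(A)\le n^{-(I(a)-o(1))K}$.
\end{proposition}

\begin{proof}
Let $\mathcal X$ be the set of types $X\le A$ such that $X/K\notin\U$, but $X'/K\in\U$ for some type $X'$ obtained by decreasing one coordinate of $X$ by one. For $X\in\mathcal X$ we have $\phi(X/K)=0$. As $n\to\infty$, every limit point $c$ of such vectors $X/K$ lies in $\overline\U\setminus\U$ and satisfies $c\le a$. By compactness,
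\begin{equation}\label{eq:cut}
\Psi(A/K)-\Psi(X/K)\ge I(a)-o(1)\qquad\text{uniformly for }X\in\mathcal X.
\end{equation}

Fix an algorithm and $\epsilon\in(0,1)$. Let $\mathcal E_{t,X}$ be the event that there is an independent set $J$ of type $A$ for which $J\cap S_t$ has type $X$ and lies in $B_t$. Suppose that the final buffer contains an independent set $J$ of type $A$. Lost vertices never return, so $J\cap S_t\subseteq B_t$ for all $t$. Since $0\in\U$, and $A/K\notin\U$ for large $n$, the type of $J\cap S_t$ lies in $\mathcal X$ for some $t$. Thus success implies some $\mathcal E_{t,X}$ with $X\in\mathcal X$.

Fix $t$ and $X\in\mathcal X$, and condition on the seed and on the history through round $t$. This determines $S_t$, $B_t$, and the number $L_{t,X}$ of independent sets of type $X$ in $B_t$. For a fixed seed, the history occurs exactly when $H[S_t]$ takes its recorded value. So the potential edges not contained in $S_t$ remain independent, each present with probability $p$. A union bound over the completions, together with~\eqref{eq:est} and~\eqref{eq:cut}, bounds the conditional probability of $\mathcal E_{t,X}$ by
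\[
L_{t,X}\;n^{|A|-|X|}\,b^{-(\nu(A)-\nu(X))}\le L_{t,X}\;n^{-(I(a)-o(1))K}.
\]
Averaging over histories gives
\[
\P\big[\mathcal E_{t,X}\cap\{L_{t,X}\le n^{\epsilon K}\}\big]\le n^{-(I(a)-\epsilon-o(1))K}.
\]
Since $\phi(X/K)=0$ on $\mathcal X$, Theorem~\ref{thm:count} shows that some $L_{t,X}$ exceeds $n^{\epsilon K}$ with probability at most $n^{-K^2}$. There are $n^{O(1)}=n^{o(K)}$ pairs $(t,X)$. The success probability is therefore at most
\[
n^{-K^2}+n^{-(I(a)-\epsilon-o(1))K},
\]
uniformly over algorithms. As $K\to\infty$ and $\epsilon$ is arbitrary, the result follows.
\end{proof}

Theorem~\ref{thm:type} follows from Lemma~\ref{lem:geom}(ii) and Propositions~\ref{prop:reach}, \ref{prop:lower}, and~\ref{prop:upper}.

\begin{remark}[Many buffers]
Suppose that the algorithm keeps $w$ buffers of size at most $m$, and that each buffer in round $t$ is contained in the union of $\{v_t\}$ with one buffer from round $t-1$. Summing $L_{t,X}$ over the buffers multiplies the second term of the last bound by $w$. So the thresholds and exponents are unchanged for $w=n^{o(K)}$, and in particular for polynomially many buffers.
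\end{remark}

\section{Independent Sets in $H_r(n,p)$}\label{sec:unif}

\subsection{Proof of Theorem~\ref{thm:unif}}

Put $c_r=((r-1)!)^{1/(r-1)}$, so that $\compu=c_rK$. We show that $\U=[0,c_r\rho_r(\delta))$. Since $\Psi(c_ry)=c_r(y^r/r-y)$, the theorem then follows from Theorem~\ref{thm:type} with $A=\lceil y\,\compu\rceil$.

Write $a=c_ry$ and $\lambda=y^{r-1}=F'(a)$. If $\delta=0$, then $\U=[0,c_r)$ and $\rho_r(0)=1$, so assume $\delta>0$. For $u\in[0,1)$, let
\[
\sigma(u)=1+u+\dots+u^{r-1},\qquad\tau(u)=\sigma(u)-ru^{r-1}>0.
\]
Then $\Phi(ua,a)=a(1-u)\big(\min\{1,\delta+\lambda u^{r-1}\}-\lambda\sigma(u)/r\big)$. For $a>0$, this is positive exactly when
\begin{equation}\label{eq:two}
\lambda\sigma(u)<r\qquad\text{and}\qquad\lambda\tau(u)<r\delta.
\end{equation}
So we must find the supremum of $\min\{r/\sigma(u),\,r\delta/\tau(u)\}$.

The ratio $\tau/\sigma$ decreases strictly from $1$ to $0$, so it equals $\delta$ at a unique $u_\delta\in[0,1)$. For $u\ge u_\delta$, the minimum is $r/\sigma(u)$, which is largest at $u_\delta$. For $u\le u_\delta$, the minimum is $r\delta/\tau(u)$. The function
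\[
u^{2-r}\tau'(u)=\sum_{j=1}^{r-2}ju^{j+1-r}-(r-1)^2
\]
is non-increasing, so $\tau$ attains its minimum over $[0,u_\delta]$ at an endpoint. The supremum is therefore $\max\{r\delta,\,r/\sigma(u_\delta)\}$, which exceeds one.

Finally, let $y^{r-1}=r/\sigma(u_\delta)$ and $x=u_\delta y$. Then $y\ge1$, $x^{r-1}=1-\tau(u_\delta)/\sigma(u_\delta)=1-\delta$, and
\[
y^r-x^r=(y-x)y^{r-1}\sigma(u_\delta)=r(y-x).
\]
Hence $y=y_r(\delta)$, which identifies $\U$. The formula for the supremum also shows that $1<\rho_r(\delta)^{r-1}<r$ for $0<\delta<1$.\qed

\subsection{Proof of Proposition~\ref{prop:cross}}

At $\delta=0$ the term $y_r(0)=1$ is the larger. For $\delta>0$, the inequality $r\delta>r/\sigma(u_\delta)$ is equivalent to $\tau(u_\delta)>1$. This holds if and only if
\[
u_\delta>0\qquad\text{and}\qquad\sum_{j=1}^{r-2}u_\delta^{-j}>r-1.
\]
For $r=2$ it never holds. For $r\ge3$, the function $\sum_{j=1}^{r-2}u^{-j}$ decreases from $\infty$ to $r-2$ on $(0,1]$, so it equals $r-1$ at a unique $u^*\in(0,1)$. As $u_\delta$ decreases strictly in $\delta$ and $u_1=0$, the claim holds with $\delta_r=\tau(u^*)/\sigma(u^*)=1/\sigma(u^*)$. For $r=3$ we get $u^*=1/2$ and $\delta_3=4/7$.

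For $r=2$ and $r=3$, the equation for $y_r(\delta)$ reduces to $x+y=2$ and $x^2+xy+y^2=3$, respectively. These give $y_2(\delta)=1+\delta$ and~\eqref{eq:rho3}.\qed

\section{Balanced Independent Sets in $H(r,n,p)$}\label{sec:part}

\subsection{Proof of Theorem~\ref{thm:part}}

Let $k$ be the least integer such that $k\ge yK$ and $k\gamma$ is integral. Then $k=yK+O(1)$. Every $\gamma$-balanced independent set of size at least $yK$ contains one of size $k$. By the symmetry between the parts,
\[
\Succ_m(k\gamma)\le\Succ_m(yK)\le r!\,\Succ_m(k\gamma).
\]
By Lemma~\ref{lem:geom}(i), $y\gamma\in\U$ if $y<\beta_\gamma(\delta)$, and $y\gamma\notin\overline\U$ if $y>\beta_\gamma(\delta)$. Now apply Theorem~\ref{thm:type}.\qed

\subsection{Proof of Theorem~\ref{thm:explicit}}

\paragraph{(i) Bipartite graphs.}
Points with $\min\{a_1,a_2\}<1$ lie in $\U$. It suffices to prove that, for $a_1,a_2\ge1$,
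\begin{equation}\label{eq:bip}
\phi(a)>0\quad\Longleftrightarrow\quad(a_1-1)(a_2-1)<\delta^2.
\end{equation}
Both sides are false for $\delta=0$, so let $\delta>0$. With $h=a-x$, we have $\Phi(x,a)=h_1\pi_1-h_1h_2+h_2\pi_2$, where
\[
\pi_1=\min\{\delta,\ h_2-(a_2-1)\},\qquad\pi_2=\min\{\delta,\ h_1-(a_1-1)\}.
\]
Thus $\Phi(x,a)>0$ if and only if $h_1,h_2>0$ and $\pi_1/h_2+\pi_2/h_1>1$. The last sum is maximized at $h_i=a_i-1+\delta\le a_i$, where it equals
\[
\frac\delta{a_1-1+\delta}+\frac\delta{a_2-1+\delta}.
\]
This exceeds one exactly when $(a_1-1)(a_2-1)<\delta^2$.

\paragraph{(ii) Equal proportions.}
Here $\compp=rK$. Let $a=y\one$ with $y>0$, and put $\lambda=y^{r-1}=F_i(a)$. By Section~\ref{sec:unif}, it suffices to show that $\phi(a)>0$ if and only if~\eqref{eq:two} has a solution.

For $u\in[0,1]^r$ with $u\ne\one$,
\[
\frac{\Phi(yu,a)}y=\sum_i(1-u_i)\min\Big\{1,\ \delta+\lambda\prod_{j\ne i}u_j\Big\}-\lambda\Big(1-\prod_iu_i\Big).
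\]
Let $\xi$ be a sum of independent Bernoulli variables with means $1-u_i$. Bounding all the minima by their first arguments, and then by their second, shows that $\Phi(yu,a)>0$ implies
\begin{equation}\label{eq:xi}
\E[\xi\mid\xi\ge1]>\lambda\qquad\text{and}\qquad\delta\,\E[\xi\mid\xi\ge1]>\lambda\,\P[\xi\ge2\mid\xi\ge1].
\end{equation}
When all $u_i$ are equal, \eqref{eq:xi} is equivalent both to $\Phi(yu,a)>0$ and to~\eqref{eq:two}. It remains to show that any solution of~\eqref{eq:xi} yields one with equal coordinates.

By continuity, we may assume $u\in(0,1)^r$. Choose $u'\in(0,1)$ such that $\xi'\sim\mathrm{Bin}(r,1-u')$ satisfies $\E[\xi'\mid\xi'\ge1]=\E[\xi\mid\xi\ge1]$. This is possible because the left side equals $r/\sigma(u')$, which ranges over $(1,r)$. Let $f$ and $f'$ be the conditional mass functions of $\xi$ and $\xi'$ on $\{1,\dots,r\}$. By Newton's inequalities, $f(j)/\binom rj$ is log-concave in $j$. Since $f'(j)/\binom rj$ is geometric, $f/f'$ is log-concave too.

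Suppose that $f(1)>f'(1)$. Then $\{j:f(j)>f'(j)\}$ is an interval $\{1,\dots,j_0\}$, and so
\[
\sum_j\big(j-j_0-\tfrac12\big)\big(f(j)-f'(j)\big)<0.
\]
This is impossible, as $f$ and $f'$ have equal total masses and equal means. Hence $f(1)\le f'(1)$, and $\xi'$ also satisfies~\eqref{eq:xi}.

\paragraph{(iii) General proportions.}
Assume that $\gamma_r$ is the largest proportion. For $\delta=0$, we have $s\gamma\in\U_0$ exactly when $s^{r-1}\prod_{i<r}\gamma_i<1$. This gives $\compp$.

For $\delta=1$, we have $\Phi_1(x,a)=\Psi(x)-\Psi(a)$. Let $a$ have positive coordinates. The function $\Psi$ is multilinear, vanishes at $0$, and is negative at every corner of the box $[0,a]$ other than $0$ and $a$. Hence $\phi_1(a)=\max\{0,-\Psi(a)\}$. Also, $F_i(a)<1$ implies $F(a)=a_iF_i(a)<|a|$. So $a\in\U_1$ exactly when $\Psi(a)<0$. This gives $\statp$.

Now let $0<\delta<1$, and note that $\U_0\subseteq\U_\delta\subseteq\U_1$. First take $a=\beta_\gamma(0)\gamma$, and put $\mu=\prod_{1<j<r}a_j$. If we fix $x_j=a_j$ for $1<j<r$, then $\mu\Phi_\delta(x,a)$ equals the bipartite function $\Phi_\delta$ evaluated at $(\mu x_1,\mu x_r)$ and $(\mu a_1,\mu a_r)$. Here $\mu a_1=F_r(a)=1$ and $\mu a_r\ge1$. By~\eqref{eq:bip}, $\phi_\delta(a)>0$. Since $\U_\delta$ is open, $\beta_\gamma(\delta)>\beta_\gamma(0)$.

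Finally take $a=\beta_\gamma(1)\gamma$, so that $\Psi(a)=0$ and $F_i(a)=|a|/a_i>1$ for all $i$. Suppose that $\beta_\gamma(\delta)=\beta_\gamma(1)$. Then for all $\theta<1$ close to one, there is $x_\theta$ with $\Phi_\delta(x_\theta,\theta a)>0$. By~\eqref{eq:PhiQ}, $\min_iF_i(x_\theta)<1$. A limit point $x$ of $x_\theta$ as $\theta\to1$ therefore satisfies $x\ne a$ and
\[
0\le\Phi_\delta(x,a)\le\Phi_1(x,a)=\Psi(x).
\]
By multilinearity, $\Psi$ is negative on $[0,a]\setminus\{0,a\}$, so $x=0$. But $\Phi_\delta(0,a)=(\delta-1)|a|<0$, a contradiction. Hence $\beta_\gamma(\delta)<\beta_\gamma(1)$.\qed

\end{document}
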